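\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\meas}[1]{\widetilde{#1}}
\newcommand{\est}[1]{\widehat{#1}}
\newcommand{\smin}{\sigma_{\rm min}}
\newcommand{\Null}{\operatorname{Null}}

\title{A Short Proof of the Prediction Error Bound for Impulse Response/Equilibrium Models, With a Corrected Window Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vincent and Wakin bound the prediction error of an impulse response/equilibrium model (IREM) by a multiple of its error in fitting $p$ past measurements. This paper gives a short proof of their bound, with the same gain, from the Cayley--Hamilton theorem. The linear part of the model has dimension $n$ and is subject to their null space and eigenvalue conditions. For a nonlinearity in a sufficiently narrow sector around a matrix of full column rank, the bound holds globally when $p>n$. For a smooth nonlinearity whose Jacobian sequence has full column rank and is band-limited of order $d$, it holds locally when $p\geq n+d$. This second case was originally stated for every $p>n$. We show that it is false in that form, and that $n+d$ cannot be lowered.
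\end{abstract}

\section{Introduction}

A predictive controller has to forecast signals that it may never measure, using a finite record of those that it does. It is therefore useful to know when a model that fits the record must also forecast well. Vincent and Wakin \cite{VW} study this question for the impulse response/equilibrium model (IREM)
\begin{equation}\label{eqn:irem}
\begin{aligned}
y_{k} &= \sum_{\ell=-\infty}^{k}g_{k-\ell}u_{\ell} + \phi(x_{k}),\\
x_{k} &= x_{k-1}+f(u_{k}),
\end{aligned}
\end{equation}
with input $u_k\in\mathbb{R}^m$, output $y_k\in\mathbb{R}^q$, and equilibrium state $x_k\in\mathbb{R}^s$. In their motivating application, $u_k$ is a battery current, $x_k$ is the state of charge, and $\phi$ gives the outputs of the battery at rest.

Their main result \cite[Thm.~4]{VW} bounds the error in all future outputs by a gain times the error in the measured outputs over the last $p$ samples. It has one case for sector bounded nonlinearities and one for smooth nonlinearities with a band-limited Jacobian sequence. The difficulty in both is to show that an error in $x_0$ cannot be masked by a free response of the linear part. The proof in \cite{VW}, which is the only one we know of, expands the impulse response into modes, establishes the rank of a generalized Vandermonde matrix by elimination, and treats poles at the origin separately. It also uses a continuity argument in each case and a limit of regularized inverses.

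The aim of this paper is to replace those steps with one observation. The matrix $F$ whose eigenvalues are restricted in the hypotheses advances every free response by one sample. If a free response obeys a recurrence with characteristic polynomial $b$, then $b(F)$ annihilates its initial segment. The hypotheses make $b(F)$ invertible, so the response is zero. This handles both cases together, and repeated or zero poles need no attention.

The argument also shows how much data is needed. When the linear part has dimension $n$, the sector bounded case requires $p>n$, as stated in \cite{VW}. The band-limited case requires $p\geq n+d$, where $d$ counts the modes of the Jacobian sequence with multiplicity. Only $p>n$ is assumed in \cite{VW}, and \emph{with that assumption the band-limited case is false}. We give a counterexample with $p=n+d-1$ for every $n\geq1$ and $d\geq2$. We also give a rank condition that decides, for any $p$, whether the local conclusion holds.

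The model, the form of the bound, and the strategy of projecting out the free responses and then perturbing a nominal matrix are due to \cite{VW}. The underlying linear predictor is from \cite{VYB}. Our remaining tools are classical. Shift invariance of block Hankel matrices is the basis of Ho--Kalman realization \cite{HK}, and $F$ is the dynamic mode decomposition operator of a pair of such matrices \cite{Tu}. Annihilating a sum of exponentials by a polynomial in the shift is the idea of Prony's method. See \cite{FM} for the related description of the trajectories common to two autonomous systems. For a constant Jacobian, our rank lemma is a finite-window form of the familiar observability condition for integrating output disturbances in offset-free control \cite{MB,PR}. None of the results of these papers is needed in the proofs below.

\section{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\smin(A)=\min_{\|z\|=1}\|Az\|$. Vertical stacking is written $[A_1;\dots;A_j]$. The pseudo-inverse $A^+$ enters only through two facts: $AA^+$ is the orthogonal projector onto the range of $A$, and $I-A^+A$ is the orthogonal projector onto $\Null(A)$. A tilde selects the $q_m$ rows that belong to measured outputs, as in $\meas{y}_k$, $\meas{g}_k$, and $\meas{\phi}$.

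\section{Linear Case}

Throughout, $g_k$ is the impulse response of an $n$-dimensional system, so $g_k=C_gA_g^{k-1}B_g$ for $k\geq1$, with $A_g\in\mathbb{R}^{n\times n}$. By the Cayley--Hamilton theorem there are scalars $c_i$ such that
\begin{equation}\label{eqn:CH}
\meas{g}_{k+n}=\sum_{i=0}^{n-1}c_i\,\meas{g}_{k+i},\qquad k\geq1.
\end{equation}
This is the only use we make of the realization. Let
\[
T_{j}^{\ell,r}=\begin{bmatrix} g_{j+\ell-1}&\cdots&g_{j+\ell+r-2}\\ \vdots&&\vdots\\ g_{j}&\cdots&g_{j+r-1}\end{bmatrix},
\]
and let $\meas{T}_j^{\ell,r}$ be formed in the same way from $\meas{g}_k$.

The present time is $k=0$. The past measurements and future outputs are
\[
\meas{Y}_{\rm p}=[\meas{y}_0;\dots;\meas{y}_{1-p}],\qquad Y_{\rm f}=[y_{p_f};\dots;y_1].
\]
As in \cite{VYB,VW}, the inputs before time $1-p$ are represented by an unknown equivalent input $U^{\rm e}\in\mathbb{R}^{mr}$. It contributes $HU^{\rm e}$ to $\meas{Y}_{\rm p}$ and $GU^{\rm e}$ to $Y_{\rm f}$, where
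\[
H=\meas{T}_1^{p,r},\qquad G=T_{p+1}^{p_f,r}.
\]
Three more matrices will be used:
\[
K=GH^+,\quad P=I-HH^+,\quad F=\meas{T}_2^{n,n}(\meas{T}_1^{n,n})^+.
\]
Note that $PH=0$ and $\|P\|\leq1$. If $\Null(H)\subseteq\Null(G)$, then $G(I-H^+H)=0$, that is,
\begin{equation}\label{eqn:factor}
G=KH.
\end{equation}
When $\phi=0$, the prediction error is therefore $K$ times the fitting error, which gives the linear bound \cite[Thm.~2]{VW}.

\section{Nonlinear Case}

Fix the inputs $u_{1-p},\dots,u_{p_f}$ and the true trajectory $x_k$. Replacing $x_0$ by $x=x_0+w$ moves every $x_k$ by $w$. The equilibrium terms then become
\begin{align*}
\Phi_{\rm p}(x)&=[\meas{\phi}(x_0+w);\dots;\meas{\phi}(x_{1-p}+w)],\\
\Phi_{\rm f}(x)&=[\phi(x_{p_f}+w);\dots;\phi(x_1+w)].
\end{align*}
The true outputs are assumed to satisfy
\begin{equation}\label{eqn:outputs}
\begin{aligned}
\meas{Y}_{\rm p}&=Z_{\rm p}+HU^{\rm e}+\Phi_{\rm p}(x_0),\\
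Y_{\rm f}&=Z_{\rm f}+GU^{\rm e}+\Phi_{\rm f}(x_0),
\end{aligned}
\end{equation}
where $Z_{\rm p}$ and $Z_{\rm f}$ are the convolution terms due to the fixed inputs. Substituting any estimates $\est{U}^{\rm e}$ and $\est{x}_0$ into \eqref{eqn:outputs} defines $\est{\meas{Y}}_{\rm p}$ and $\est{Y}_{\rm f}$. The fitting and prediction errors are
\[
e_{\rm p}=\est{\meas{Y}}_{\rm p}-\meas{Y}_{\rm p},\qquad e_{\rm f}=\est{Y}_{\rm f}-Y_{\rm f}.
\]

Call $M(x,x')$ a \emph{secant matrix} if
\[
\meas{\phi}(x)-\meas{\phi}(x')=M(x,x')(x-x')\quad\text{for all }x,x'.
\]
The next three definitions are those of \cite{VW}, with the order $d$ added to the last.

\begin{definition}\label{def:sector}
$\meas{\phi}$ is \emph{sector bounded with $\gamma$-approximation $B$} if it has a secant matrix with $\|M(x,x')-B\|\leq\gamma$ for all $x,x'$.
\end{definition}

\begin{definition}
$\meas{\phi}$ is \emph{$L$-smooth}, where $L>0$, if its Jacobian satisfies $\|J(x)-J(x')\|\leq L\|x-x'\|$ for all $x,x'$.
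\end{definition}

\begin{definition}
A matrix sequence is \emph{band-limited with bound $\rho$} if it has the form
\begin{equation}\label{eqn:band}
J_k=\sum_{i=1}^{N}\sum_{\ell=0}^{\ell_i}D_{i,\ell}\,k^{\ell}\lambda_i^k,
\end{equation}
where the $\lambda_i$ are nonzero complex numbers with $|\lambda_i-1|\leq\rho$. The \emph{order} of this representation is $d=\sum_i(\ell_i+1)$.
\end{definition}

In the sector bounded case we take $M$ from Definition~\ref{def:sector} and put $J_k=B$. In the $L$-smooth case we put $J_k=J(x_k)$ and take any secant matrix with
\begin{equation}\label{eqn:secant}
\|M(x,x')-J(x')\|\leq\tfrac{L}{2}\|x-x'\|.
\end{equation}
The average $\int_0^1J(x'+t(x-x'))\,dt$ is one such matrix, and the one used in the proof in \cite{VW} is another. In both cases let
\[
\mathcal{J}=[J_0;\dots;J_{1-p}],\qquad \beta=\smin(P\mathcal{J}).
\]
With $w=x-x_0$, the matrix
\[
\Psi_{\rm p}(x)=[M(x_0+w,x_0);\dots;M(x_{1-p}+w,x_{1-p})]
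\]
satisfies $\Phi_{\rm p}(x)-\Phi_{\rm p}(x_0)=\Psi_{\rm p}(x)w$. Let $\Psi_{\rm f}(x)$ be any matrix with $\Phi_{\rm f}(x)-\Phi_{\rm f}(x_0)=\Psi_{\rm f}(x)w$. For a set $\mathcal{X}\subseteq\mathbb{R}^s$, define
\begin{gather*}
L_1=\sup_{x\in\mathcal{X}}\|\Psi_{\rm p}(x)\|,\qquad L_2=\sup_{x\in\mathcal{X}}\|\Psi_{\rm f}(x)\|,\\
\alpha=\inf_{x\in\mathcal{X}}\smin(P\Psi_{\rm p}(x)).
\end{gather*}
Since the unmeasured part of $\phi$ is unrestricted, $L_2$ may be infinite, and the bound below is then read as vacuous.

\begin{theorem}\label{thm:main}
Let $g_k$ be $n$-dimensional, let \eqref{eqn:outputs} hold, and suppose $\Null(H)\subseteq\Null(G)$. In each of the following cases, the bound
\begin{equation}\label{eqn:bound}
\|e_{\rm f}\|\leq\left(\left(1+\frac{L_1}{\alpha}\right)\|K\|+\frac{L_2}{\alpha}\right)\|e_{\rm p}\|
\end{equation}
holds for all $\est{U}^{\rm e}$ and all $\est{x}_0\in\mathcal{X}$.
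\begin{itemize}
\item[(a)] Suppose that $1$ is not an eigenvalue of $F$, that $B$ has full column rank, and that $p>n$. Then $\gamma_0=\beta/\sqrt{p}$ is positive. For every sector bounded $\meas{\phi}$ with $\gamma$-approximation $B$ and $\gamma<\gamma_0$, the bound holds with $\mathcal{X}=\mathbb{R}^s$ and $\alpha\geq\beta-\gamma\sqrt{p}>0$.
\item[(b)] Suppose that every eigenvalue of $F$ satisfies $|\lambda-1|>\rho$ and that $\meas{\phi}$ is $L$-smooth. Suppose also that $J(x_k)$ is band-limited with bound $\rho$ and order $d$, that $J(x_0)$ has full column rank, and that $p\geq n+d$. Then $\epsilon_0=\beta/(L\sqrt{p})$ is positive, and the bound holds with $\mathcal{X}=\{x:\|x-x_0\|<\epsilon_0\}$ and $\alpha\geq\beta/2>0$.
\end{itemize}
\end{theorem}

This is \cite[Thm.~4]{VW} with explicit thresholds and with the window length in (b) corrected. In (b), full column rank is needed only at $k=0$. The statement also spells out three conventions that are used in the proof in \cite{VW} and cannot be dropped.
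\begin{itemize}
\item The threshold $\gamma_0$ depends on $B$. Indeed, $\meas{\phi}=0$ has $\gamma$-approximation $B$ whenever $\|B\|\leq\gamma$, and it gives $\alpha=0$.
\item In (b), $\alpha$ is an infimum over a ball. The infimum over $\mathbb{R}^s$ is zero for every bounded $\meas{\phi}$. Taking $L_1$ and $L_2$ over $\mathbb{R}^s$ is allowed, as it only enlarges the gain.
\item The secant matrix is not arbitrary. The rank-one choice displayed in \cite[Lem.~2]{VW} gives $\Psi_{\rm p}$ rank at most one, so that $\alpha=0$ when $s\geq2$.
\end{itemize}

The window length, in contrast, is a real change of hypothesis. The smooth case of \cite[Thm.~7]{VW} applies the rank result \cite[Thm.~6]{VW} without checking that there are enough rows to accommodate the modes of $J(x_k)$. The next theorem shows that this cannot be repaired, and identifies exactly when a shorter window still works.

\begin{theorem}\label{thm:sharp}
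Let \eqref{eqn:outputs} hold, with $\meas{\phi}$ $L$-smooth and $\Null(H)\subseteq\Null(G)$.
\begin{itemize}
\item[(i)] For any $p$, if $\beta>0$ then the conclusion of Theorem~\ref{thm:main}(b) holds. If $\beta=0$, then $\alpha=0$ on every ball centered at $x_0$, for every secant matrix.
\item[(ii)] For all $n\geq1$ and $d\geq2$ there is a scalar IREM with $p=n+d-1>n$ that meets every other hypothesis of Theorem~\ref{thm:main}(b), has $J(x_k)\neq0$ for all $k$, and has $\beta=0$. For this model, $\|e_{\rm f}\|/\|e_{\rm p}\|\to\infty$ along a family of estimates converging to $(U^{\rm e},x_0)$.
\end{itemize}
\end{theorem}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:sharp}}

The first lemma shows that $F$ acts as a time shift.

\begin{lemma}\label{lem:shift}
Let $W_k=[\meas{g}_{k+n-1};\dots;\meas{g}_k]$. Then $FW_k=W_{k+1}$ for all $k\geq1$.
\end{lemma}
\begin{proof}
Put $T=\meas{T}_1^{n,n}=[W_1\ \cdots\ W_n]$. By \eqref{eqn:CH}, $W_{k+1}=SW_k$ for a fixed block companion matrix $S$. Hence $\meas{T}_2^{n,n}=ST$ and $F=STT^+$. Also by \eqref{eqn:CH}, $W_{k+n}=\sum_ic_iW_{k+i}$, so the columns of every $W_k$ lie in the range of $T$. Thus $FW_k=STT^+W_k=SW_k=W_{k+1}$.
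\end{proof}

The second lemma separates band-limited signals from free responses.

\begin{lemma}\label{lem:rank}
Let $J_k$ be band-limited with bound $\rho$ and order $d\leq p-n$, and let $J_0$ have full column rank. If every eigenvalue of $F$ satisfies $|\lambda-1|>\rho$, then $\beta>0$.
\end{lemma}
\begin{proof}
With the $\lambda_i$ of \eqref{eqn:band}, let
\[
b(z)=\prod_i(z-\lambda_i)^{\ell_i+1}=\sum_{j=0}^db_jz^j.
\]
No $\lambda_i$ is an eigenvalue of $F$, so $b(F)$ is invertible. Also $\sum_jb_jJ_{k+j}=0$ for all $k$, because the operation $a_k\mapsto a_{k+1}-\lambda a_k$ lowers the degree of a polynomial multiplying $\lambda^k$.

Suppose $P\mathcal{J}\psi=0$. Then $\mathcal{J}\psi=H\theta$ for some $\theta=[\theta_1;\dots;\theta_r]$. In terms of the free response $v_k=\sum_{j=1}^r\meas{g}_{k+j-1}\theta_j$, $k\geq1$, this says
\[
v_k=J_{k-p}\psi,\qquad 1\leq k\leq p.
\]
Let $V_k=[v_{k+n-1};\dots;v_k]=\sum_jW_{k+j-1}\theta_j$. Lemma~\ref{lem:shift} gives $V_k=F^{k-1}V_1$, and so
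\[
b(F)V_1=\sum_{j=0}^db_jV_{1+j}.
\]
The blocks on the right are $\sum_jb_jv_{k+j}$ for $1\leq k\leq n$. Since $n+d\leq p$, they equal $\sum_jb_jJ_{k+j-p}\psi=0$. Hence $V_1=0$, and therefore $V_p=0$. In particular $J_0\psi=v_p=0$, so $\psi=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A constant sequence is band-limited with $\rho=0$ and $d=1$, so Lemma~\ref{lem:rank} gives $\beta>0$ in both cases. For $x\in\mathcal{X}$, each of the $p$ blocks of $\Psi_{\rm p}(x)-\mathcal{J}$ has norm at most $\delta$, where $\delta=\gamma$ in (a) and, by \eqref{eqn:secant}, $\delta=L\epsilon_0/2$ in (b). Therefore $\alpha\geq\beta-\delta\sqrt{p}$, which is the stated lower bound.

Put $\theta=\est{U}^{\rm e}-U^{\rm e}$ and $w=\est{x}_0-x_0$, and evaluate $\Psi_{\rm p}$ and $\Psi_{\rm f}$ at $\est{x}_0$. Then
\[
e_{\rm p}=H\theta+\Psi_{\rm p}w,\qquad e_{\rm f}=G\theta+\Psi_{\rm f}w.
\]
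The first equation gives $Pe_{\rm p}=P\Psi_{\rm p}w$, so $\|w\|\leq\|e_{\rm p}\|/\alpha$. By \eqref{eqn:factor}, the second reads
\[
e_{\rm f}=K(e_{\rm p}-\Psi_{\rm p}w)+\Psi_{\rm f}w.
\]
Taking norms gives \eqref{eqn:bound}.
\end{proof}

This completes the proof of the bound. The rest of the section concerns only the necessity of the window length.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) The preceding proof uses the eigenvalue, band-limit, rank, and window hypotheses only to obtain $\beta>0$. This gives the first claim. If $\beta=0$, choose a unit vector $\psi$ with $P\mathcal{J}\psi=0$. As $t\to0$,
\[
P\Psi_{\rm p}(x_0+t\psi)\psi=P\,\frac{\Phi_{\rm p}(x_0+t\psi)-\Phi_{\rm p}(x_0)}{t}
\]
tends to $P\mathcal{J}\psi=0$, so $\alpha=0$.

(ii) Take a single, measured output, with $f(u)=u$ and $\phi(x)=x^2/2$, so that $J(x)=x$ and $L=1$. Take $r=n$, $p_f=1$, and $p=n+d-1$. Let $g_0=0$ and $g_k=3^{-k}$ for $k\geq1$, except that $1$ is added to $g_{n-1}$ when $n\geq2$. This system has dimension $n$, with one pole at $1/3$ and $n-1$ poles at $0$.

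Let $\mathcal{V}$ be the $n$-dimensional space of sequences $(v_k)_{k\geq1}$ with $v_{k+1}=v_k/3$ for $k\geq n$. The sequence $(g_{k+j-1})_{k\geq1}$ is a nonzero multiple of $3^{-k}$ when $j=n$, and is a multiple of $3^{-k}$ plus a unit pulse at $k=n-j$ when $1\leq j<n$. These $n$ sequences therefore form a basis of $\mathcal{V}$. A member of $\mathcal{V}$ is determined by its first $n$ terms, so $H$ and $\meas{T}_1^{n,n}$ are injective. Hence the null space condition holds, and $F$ is the companion matrix of $z^{n-1}(z-1/3)$. The eigenvalue condition thus holds with $\rho=0$.

Choose $u_k=x_k-x_{k-1}$, where
\[
x_k=\sum_{j=0}^{d-1}\binom{-k}{j}2^j.
\]
This is a polynomial in $k$ of degree $d-1$, so $J(x_k)=x_k$ is band-limited with bound $0$ and order $d$. Every $x_k$ is an odd integer, and so is nonzero. The convolution in \eqref{eqn:irem} converges. The inputs before time $1-p$ contribute a member of $\mathcal{V}$ to $(y_{k-p})_{k\geq1}$, so \eqref{eqn:outputs} holds for some $U^{\rm e}$.

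By the binomial theorem, $x_k=3^{-k}$ for $1-d\leq k\leq0$. Since $p-n=d-1$, the list $x_{1-p},\dots,x_0$ forms the first $p$ terms of a member of $\mathcal{V}$, whose next term is $1/3$. So there is a vector $\theta$ with
\[
H\theta=\mathcal{J},\qquad G\theta=\tfrac13,
\]
and in particular $\beta=0$. For $\est{x}_0=x_0+w$ and $\est{U}^{\rm e}=U^{\rm e}-w\theta$ we obtain
\[
e_{\rm p}=\tfrac{w^2}{2}[1;\dots;1],\qquad e_{\rm f}=\left(x_1-\tfrac13\right)w+\tfrac{w^2}{2}.
\]
As $x_1$ is an integer, $\|e_{\rm f}\|/\|e_{\rm p}\|\to\infty$ when $w\to0$.
\end{proof}

The smallest of these examples has $n=1$, $p=2$, $g_k=3^{-k}$ for $k\geq1$, the constant input $u_k=-2$, and $x_k=1-2k$. Here $\mathcal{J}=[1;3]=9H$. The failure does not depend on $x_k$ being unbounded. For $0<\omega<2/3$, the same calculation applies to the same system with
\[
x_k=1+2\,\frac{1-\cos\omega k}{1-\cos\omega},
\]
which is positive, bounded, and band-limited with bound $\omega$, and has $x_0=1$ and $x_{\pm1}=3$.

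\section{Conclusion}

The IREM prediction error bound follows from a projection, the triangle inequality, and the fact that $F$ shifts free responses. Under the hypotheses of Theorem~\ref{thm:main}, a window of $n+1$ samples suffices for a narrow sector, and a window of $n+d$ samples suffices locally for a Jacobian sequence of order $d$. The second length cannot be reduced in general. For a given smooth model that satisfies the null space condition, a shorter window can be tested by computing the single number $\smin(P\mathcal{J})$.

\end{document}
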